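# Breaking Ties Is Exponentially Hard: PAC Guarantees for Efficient Mechanisms beyond VCG

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many welfare optimizations are needed to design a mechanism that is efficient, dominant strategy incentive compatible, interim individually rational, and budget balanced in expectation, for $N$ players with finitely many independent types. Osogami, Kinoshita, and Wasserkrug showed that polynomially many suffice among VCG mechanisms. On finite type spaces, however, other payment rules can collect far more, and their revenue depends on how ties among efficient decisions are broken. We show that this choice governs the complexity. Allow an error of $\varepsilon N$ in the revenue. If there are no ties, or only two types, $O(N\log N)$ optimizations suffice for fixed accuracy and number of types. With three types, deterministic mechanisms require $2^{\Theta(N)}$ optimizations, even to distinguish an attainable surplus of $N/200$ from an unavoidable deficit of $N/200$. If ties may be broken by lotteries, the complexity becomes $N^{\Theta(1/\varepsilon)}$. Both lower bounds hold even if the designer can optimize arbitrary objectives over the decisions.

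## 1 Introduction

A mediator who runs a shared platform wants to choose the decision that is best for its users, elicit their preferences truthfully, keep them willing to participate, and break even. These goals are decision efficiency (DE), dominant strategy incentive compatibility (DSIC), individual rationality (IR), and budget balance. They can conflict, so the mediator must first find out whether they are compatible in its environment.

Osogami, Kinoshita, and Wasserkrug [1] solve this problem within the class of Vickrey–Clarke–Groves (VCG) mechanisms. For $N$ players with $K$ independent types each, they give an exact feasibility condition. Evaluating it directly takes one welfare optimization for each of the $K^N$ type profiles, but their probably approximately correct (PAC) method needs only polynomially many.

Restricting to VCG loses nothing when type spaces are convex [5]. The type spaces in [1] are finite, and there the restriction matters: Section 6 gives environments where every individually rational VCG mechanism loses at least $N/4$, while another efficient mechanism earns at least $N/6$. We therefore ask whether the exponential saving survives when *all* mechanisms are allowed.

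The answer depends on ties. In a VCG mechanism, neither utilities nor revenue depend on which of several efficient decisions is chosen. Under other payment rules, the choice determines how tempting each false report is, and hence how much can be charged. One choice affects the incentives of all $N$ players, which couples the choices at different profiles. For a revenue error of $\varepsilon N$ and constant confidence, we obtain the following bounds.

| Setting | Welfare optimizations |
|---|---|
| No ties, or $K=2$ | $O(NK\varepsilon^{-2}\log(NK))$ |
| $K=3$, deterministic mechanisms or their mixtures | $2^{\Theta(N)}$ for $\varepsilon\le1/200$ |
| $K=3$, ties broken by lotteries | $N^{\Theta(1/\varepsilon)}$ for $N^{-1/4}\le\varepsilon\le10^{-3}$ |

After formulating the problem (Sections 3–4), we make three contributions. First, we extend the PAC guarantee to all payment rules when there are no ties or only two types (Section 5). Second, we prove the exponential lower bound, which persists with a bounded number of tied decisions if the total error must be a constant (Section 6). Third, we give upper and lower bounds for lotteries whose exponents match up to a constant factor (Section 7). Section 2 discusses earlier work, and Appendix A contains all proofs.

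## 2 Related work

Besides [1], which builds on the linear program of [2], the closest work is by Kinoshita, Osogami, and Miyaguchi [3]. For a given efficient decision rule and *ex post* IR, they compute optimal payments by shortest paths. They show by example that ties affect the budget and suggest searching over efficient rules, without bounding the cost of that search. Our lower bounds also hold under *ex post* IR, so this search is exponentially expensive even for approximating the expected budget. Prasad, Balcan, and Sandholm [4] derive optimal efficient mechanisms on disconnected type spaces, also by network flows.

The view of incentive constraints as path constraints goes back to Rochet [6]; see also [7]. For convex type spaces, budget feasibility was characterized in [8, 9].

Conitzer and Sandholm [10] showed that randomization turns NP-hard design problems into linear programs, but those programs have size exponential in $N$. Under Bayesian incentive compatibility, revenue maximization reduces to polynomially many optimizations of virtual welfare [11]. Our lower bounds allow such optimizations. Known black-box lower bounds [12, 13], including the recent $\exp(\Omega(N^{1/100}))$ bound of [14], concern making an arbitrary heuristic truthful. VCG solves that problem when the heuristic is exact, whereas our problem is hard with an exact optimizer.

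Our hard instances place a small linear code at each vertex of a graph, as in Tanner codes [15]. Using locally satisfiable linear systems to prove query lower bounds follows [16], and our inclusion–exclusion step adapts [17]. The upper bounds use exponential weights [18], the extragradient method as analyzed in [19], and local simulation of iterative algorithms [20].

## 3 Settings

Each player $n\in\{1,\dots,N\}$ has a set $\mathcal T_n$ of $K\ge2$ types. Types are independent, with known priors $p_n$ of full support. Let $\mathcal T=\prod_n\mathcal T_n$. For a profile $s$ of the players other than $n$, the *line* $(n,s)$ consists of the $K$ profiles $(a,s)$ with $a\in\mathcal T_n$.

We identify a decision with its table of values $d=(d_{n,a})\in[-1,1]^{NK}$, where $d_{n,a}$ is its value to player $n$ of type $a$. For the finite set $\mathcal D$ of feasible decisions, let
$$w^\star(t)=\max_{d\in\mathcal D}\sum_n d_{n,t_n},$$
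and let $\mathcal D^\star(t)$ be the set of maximizers.

A mechanism consists of a decision rule $\phi$ and payments $\tau_n$. The utility of a truthful player is $u_n(t)=\phi_{n,t_n}(t)-\tau_n(t)$. Given targets $\theta_n(a)\in[-1,1]$ and $\rho\in\mathbb R$, the requirements of [1] are:

- **DE:** $\phi(t)\in\mathcal D^\star(t)$ for all $t$.
- **DSIC:** $u_n(b,s)\ge\phi_{n,b}(a,s)-\tau_n(a,s)$ for all $n,s,a,b$.
- **$\theta$-IR:** $\mathbb E[u_n(t)\mid t_n=a]\ge\theta_n(a)$ for all $n,a$.
- **Budget balance:** the revenue $\sum_n\mathbb E[\tau_n(t)]$ is at least $\rho$ (weak) or equal to $\rho$ (strong).

We call these mechanisms *deterministic* and consider two larger classes. A *mixture* draws a deterministic DE and DSIC mechanism at random, and meets the other two requirements on average. A *lottery mechanism* allows $\phi(t)\in\operatorname{conv}\mathcal D^\star(t)$. It draws an efficient decision with expected table $\phi(t)$, so DE holds surely and DSIC holds in expectation over the draw.

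Let $R_{\mathcal M}$ be the largest revenue in a class $\mathcal M$ subject to DE, DSIC, and $\theta$-IR. Then
$$R_{\rm VCG}\le R_{\rm det}\le R_{\rm mix}\le R_{\rm lot}.$$
Excess revenue can be returned as a lump sum, so all four requirements can be met in $\mathcal M$ if and only if $\rho\le R_{\mathcal M}$.

An algorithm accesses $\mathcal D$ through *evaluations*, each of which returns $\mathcal D^\star(t)$ for a chosen $t$. Our lower bounds also allow *optimization queries*, counted as evaluations, in which the algorithm ranks all potential decisions and receives the highest-ranked feasible one.

**Definition 1.** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. An $(\varepsilon,\delta)$-PAC *estimator* for $\mathcal M$ returns $R_{\mathcal M}$ within $\varepsilon N$ with probability at least $1-\delta$. An $(\varepsilon,\delta)$-PAC *designer* returns a program that, with probability at least $1-\delta$, computes a mechanism in $\mathcal M$ satisfying DE, DSIC, and $\theta$-IR exactly, with revenue at least $R_{\mathcal M}-\varepsilon N$. The *cost* is the worst-case number of evaluations. For a designer, it includes running the program on one profile.

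A designer thus achieves weak budget balance whenever $\rho\le R_{\mathcal M}-\varepsilon N$.

## 4 Optimization problem over all payment rules

For an efficient rule $\phi$, possibly using lotteries, define on each line
$$\alpha^\phi_{n,s}(a,b)=\phi_{n,a}(a,s)-\phi_{n,b}(a,s),$$
$$Z^\phi_{n,s}=\{z\in\mathbb R^{\mathcal T_n}:\ p_n\cdot z=0,\ \ z_a-z_b\le\alpha^\phi_{n,s}(a,b)\ \ \forall a,b\}.$$
This is the set of centered utility vectors that DSIC permits on the line.

**Lemma 1.** *Each $Z^\phi_{n,s}$ is a nonempty subset of $[-2,2]^K$. The largest revenue attainable with $\phi$ under DSIC and $\theta$-IR is*
$$R(\phi)=\mathbb E[w^\star]-\sum_n\ \min_{z_n}\ \max_a\big\{\theta_n(a)-\mathbb E[z_{n,a}(t_{-n})]\big\},\tag{1}$$
*where $z_n$ ranges over the selections $s\mapsto z_n(s)\in Z^\phi_{n,s}$.*

VCG corresponds to one particular selection, the centered vector $(w^\star(a,s))_a$. Substituting it in (1) recovers the quantity in the feasibility condition of [1]:
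$$R_{\rm VCG}=\sum_n\min_a\{\mathbb E[w^\star\mid t_n=a]-\theta_n(a)\}-(N-1)\,\mathbb E[w^\star].$$
Beyond VCG, we must choose a selection on every line and a decision at every profile.

## 5 Learning optimal payments with a PAC guarantee

We replace the maximum over $a$ in (1) by a distribution $\lambda_n$ over types and learn it online. Given $\lambda_n$ and $\phi$, the best selection is found separately on each line. With two types, the best decision is also found separately at each profile.

**Theorem 1.** *Suppose that $|\mathcal D^\star(t)|=1$ for all $t$, or that $K=2$. Then $R_{\rm mix}=R_{\rm lot}$, and mixtures have an $(\varepsilon,\delta)$-PAC estimator and designer of cost*
$$O\big(NK\varepsilon^{-2}\log(NK/\delta)\big).$$
*In the first case, the designed mechanism can be taken deterministic.*

The bound in [1] has a similar form, but it rescales total welfare to $[0,1]$. In our units it reads $O(N^3K\varepsilon^{-2}\log(N/\delta))$.

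## 6 Breaking ties deterministically

With three types, the choices at different profiles no longer separate.

**Theorem 2.** *There is a constant $c_1$ such that the following holds for all large $N$ and $c_1/N\le\varepsilon\le1/200$. Every $(\varepsilon,1/3)$-PAC estimator or designer for deterministic mechanisms, or for mixtures, has cost $2^{\Omega(N)}$. This holds with three equally likely types, $\theta\equiv0$, and $|\mathcal D^\star(t)|\le\exp(\varepsilon N)$ for all $t$.*

Evaluating all $3^N$ profiles gives the matching upper bound. The proof shows that it is already hard to distinguish $R_{\rm det}>\varepsilon N$ from $R_{\rm mix}<-\varepsilon N$. Taking $\varepsilon=c_1/N$ shows that even a bounded number of tied decisions rules out a cost polynomial in $N$ and $1/\varepsilon$.

We now describe the environments used in both lower bounds. Types are uniform on $\{0,1,*\}$, and $\theta\equiv0$. Fix $\gamma\in[0,1/4]$. For a profile $t$ and a *label* $\sigma\in[-1,1]^N$, define the decision $d^{t,\sigma}$ by $d^{t,\sigma}_{n,b}=\gamma+U/4$, where $U$ is given by this table:

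| | $b=0$ | $b=1$ | $b=*$ |
|---|---|---|---|
| $t_n=0$ | $-2$ | $-2$ | $-1-\sigma_n$ |
| $t_n=1$ | $-3$ | $0$ | $1-\sigma_n$ |
| $t_n=*$ | $-3$ | $-1$ | $3$ |

Given finite nonempty label sets $\Lambda(t)$, let $\mathcal D=\{d^{t,\sigma}:t\in\mathcal T,\ \sigma\in\Lambda(t)\}$. In each column, the diagonal entry is constant and strictly largest. Hence $\mathcal D^\star(t)=\{d^{t,\sigma}:\sigma\in\Lambda(t)\}$. An efficient rule is therefore a labeling $\sigma(t)\in\Lambda(t)$, or $\sigma(t)\in\operatorname{conv}\Lambda(t)$ with lotteries.

Let $G$ be the graph on $\mathcal T$ in which each line $(n,s)$ contributes the edge $e=\{(0,s),(1,s)\}$, said to have *direction* $n$. Its components are hypercubes, and it has $|G|=N3^{N-1}$ edges. For a labeling, write
$$\sigma_e^0=\sigma_n(0,s),\qquad\sigma_e^1=\sigma_n(1,s),\qquad m_e=\min\{\sigma_e^0,\sigma_e^1\}.$$

**Lemma 2.** *In these environments $R_{\rm mix}=R_{\rm det}$, and every labeling satisfies*
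$$R(\sigma)=N\gamma+\frac{N}{12\,|G|}\sum_{e\in G}m_e.\tag{2}$$
*This revenue is attained with ex post IR.*

In contrast, $R_{\rm VCG}=N(\gamma-1/2)$. Setting $\gamma=1/4$ gives the example in Section 1.

Since $2m_e=\sigma^0_e+\sigma^1_e-|\sigma^0_e-\sigma^1_e|$, revenue is lost when the two ends of an edge disagree. We hide whether agreement is possible as follows. Fix a subgraph $H\subseteq G$, and let $A(t)$ be the set of directions of its edges at $t$. Fix subgroups $C_t$ of $\{\pm1\}^{A(t)}$ under coordinatewise multiplication. A *twist* $\psi$ consists of vectors $\psi_t\in\{\pm1\}^{A(t)}$. Draw independent uniform signs $x_e$ for $e\in H$, let $x_t$ be the vector of signs at $t$, and set
$$\Lambda(t)=x_t\,\psi_t\,C_t,$$
with labels padded by zeros outside $A(t)$. Call this random environment $\mathcal E_\psi$. In the untwisted environment $\mathcal E_1$, the labeling $\sigma(t)=x_t$ agrees on every edge.

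**Definition 2.** A twist is *removable* on $S\subseteq\mathcal T$ if there are $c_t\in C_t$ for $t\in S$ such that $\psi_{t,n}c_{t,n}=\psi_{t',n}c_{t',n}$ whenever $t,t'\in S$ are joined by an edge of $H$ with direction $n$.

**Lemma 3.** *Let $Q\ge32$ be an integer, and let $\psi$ be removable on every set of fewer than $Q$ profiles.*

*(a) For any algorithm making at most $Q/(100N)$ evaluations and optimization queries, the acceptance probabilities under $\mathcal E_1$ and $\mathcal E_\psi$ differ by at most $2^{-Q/16}$.*

*(b) Let $\mathcal M\in\{\mathrm{det},\mathrm{mix},\mathrm{lot}\}$. Suppose that $R_{\rm det}>\varepsilon N$ under $\mathcal E_1$ and $R_{\mathcal M}<-\varepsilon N$ under $\mathcal E_\psi$, each with probability at least $0.99$. Then the cost $q$ of any $(\varepsilon,1/3)$-PAC estimator or designer for $\mathcal M$ satisfies $q+1=\Omega(\varepsilon^2Q/N)$.*

To prove Theorem 2, we choose groups large enough that every twist is removable on all sets up to an exponential size. They are also small enough that a random twist forces disagreement on a constant fraction of the edges of $H$.

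## 7 Breaking ties with lotteries

Lotteries make the problem convex. This gives a polynomial cost for each fixed accuracy, but the degree of the polynomial must grow linearly in $1/\varepsilon$.

**Theorem 3.** *(a) Lottery mechanisms have an $(\varepsilon,\delta)$-PAC estimator and designer of cost $(NK)^{O(K^{5/2}/\varepsilon)}\log(1/\delta)$.*

*(b) For all large $N$ and $N^{-1/4}\le\varepsilon\le10^{-3}$, every $(\varepsilon,1/3)$-PAC estimator or designer for lottery mechanisms has cost at least $N^{1/(2000\varepsilon)}$. This holds with three equally likely types and $\theta\equiv0$.*

For the upper bound, we implicitly run $O(K^{5/2}/\varepsilon)$ steps of a first-order method on the exponentially large program. Apart from $NK$ averages that can be sampled, each step passes information only between neighboring profiles.

For the lower bound, we allow only one label on certain layers of $G$, spaced $\Theta(1/\varepsilon)$ apart, and reverse the sign on every second such layer. A lottery can interpolate between these layers, but only by disagreeing by $\Omega(\varepsilon)$ on an average edge. Detecting the reversal requires examining a set that branches $N^{\Omega(1)}$ ways for $\Omega(1/\varepsilon)$ steps.

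## 8 Conclusion

The PAC approach of [1] extends to all payment rules when efficient decisions are unique or players have two types. With ties and three types, its cost is $2^{\Theta(N)}$ for deterministic mechanisms and $N^{\Theta(1/\varepsilon)}$ for lotteries.

Our results have limitations. The upper bounds assume independent types and count evaluations, with each evaluation exposing all tied decisions. The lower bounds are asymptotic, and their environments are built from codes, so structured markets such as trading networks may be easier. It remains open whether a bounded number of tied decisions forces exponential cost at constant $\varepsilon$, and how the exponent in Theorem 3 depends on $K$.

## A Proofs

### A.1 Proofs of the lemma and theorem in Sections 4 and 5

**Proof of Lemma 1.** Using the decision $\phi(a,s)$ at the profile $(b,s)$ shows that
$$w^\star(b,s)\ge w^\star(a,s)-\alpha^\phi_{n,s}(a,b).$$
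So the centered vector $(w^\star(a,s))_a$ lies in $Z^\phi_{n,s}$. The coordinates of any member differ by at most $2$ and have mean zero, so they lie in $[-2,2]$.

Write $u_n(a,s)=z_{n,a}(s)+f_n(s)$ with $p_n\cdot z_n(s)=0$. Type $b$ obtains $u_n(a,s)-\alpha^\phi_{n,s}(a,b)$ by reporting $a$. Thus DSIC says exactly that $z_n(s)\in Z^\phi_{n,s}$. The $\theta$-IR condition says that
$$\mathbb E f_n\ge\max_a\{\theta_n(a)-\mathbb E z_{n,a}\}.$$
The revenue is $\mathbb E w^\star-\sum_n\mathbb Ef_n$, which gives (1). ∎

**Proof of Theorem 1.** Given distributions $\lambda_n$ on $\mathcal T_n$, consider maximizing
$$\sum_n\lambda_n\cdot\mathbb Ez_n\tag{3}$$
over all efficient lottery rules and selections. Without ties there is only one rule, and the maximization separates over lines.

For $K=2$, name player $n$'s types $a,b$ so that $\lambda_n(a)\ge p_n(a)$. For centered $z$, we have $\lambda_n\cdot z=(\lambda_n(a)-p_n(a))(z_a-z_b)$. Its maximum over $Z^\phi_{n,s}$ is $(\lambda_n(a)-p_n(a))\,\alpha^\phi_{n,s}(a,b)$, which is linear in $\phi(a,s)$. So (3) is maximized by optimizing a known linear function over each $\mathcal D^\star(t)$.

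In both cases, choosing lexicographically among maximizers gives a deterministic rule, and $z_n(s)$ can be computed from the $K$ evaluations on its line.

Let $\xi=\varepsilon/4$. In each round $i=1,\dots,T$, let $(\phi^i,z^i)$ be this maximizer for the current distributions $\lambda^i_n$. For each $n$, draw a fresh $s$ from the prior and set $g_n^i=\theta_n-z^i_n(s)\in[-3,3]^K$. Update $\lambda_n^i$ by exponential weights with these gains. By [18, Theorem 2.2],
$$\hat r_n:=\max_a\frac1T\sum_ig^i_n(a)\le\frac1T\sum_i\lambda^i_n\cdot g^i_n+6\sqrt{\frac{\ln K}{2T}}.$$
The conditional mean of $g_n^i$ is $\bar g^i_n=\theta_n-\mathbb Ez^i_n$. Comparing the maximizer of (3) with an optimal rule and selection in (1) gives
$$\sum_n\lambda^i_n\cdot\bar g^i_n\le\mathbb Ew^\star-R_{\rm lot}.$$

The $N(K+1)$ sequences $g^i_n(a)-\bar g^i_n(a)$ and $\lambda^i_n\cdot(g^i_n-\bar g^i_n)$ are martingale differences bounded by $4$. Take $T=O(\xi^{-2}\log(NK/\delta))$ large enough that the regret term is at most $\xi$ and, by Azuma's inequality, all their averages lie in $[-\xi,\xi]$ with probability at least $1-\delta/2$. Then
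$$\max_a\frac1T\sum_i\bar g^i_n(a)\le\hat r_n+\xi,\qquad\sum_n\hat r_n\le\mathbb Ew^\star-R_{\rm lot}+2\xi N.$$

Draw $i$ uniformly, and use $\phi^i$ with utilities $u_n(a,s)=z^i_{n,a}(s)+\hat r_n+\xi$. Each component is DE and DSIC. The first inequality gives $\theta$-IR for the mixture. The second shows that its revenue satisfies
$$\mathbb Ew^\star-\sum_n(\hat r_n+\xi)\ge R_{\rm lot}-3\xi N.\tag{4}$$
Since $\xi$ is arbitrary, $R_{\rm mix}=R_{\rm lot}$. Without ties, averaging the payments gives a deterministic mechanism.

Training takes $NKT$ evaluations, and one run takes at most $NK$. For the estimator, replace $\mathbb Ew^\star$ on the left of (4) by a mean of $O(\xi^{-2}\log(1/\delta))$ samples. This mean is accurate to $\xi N$ with probability at least $1-\delta/2$. ∎

### A.2 Proofs of the lemmas and theorem in Section 6

**Proof of Lemma 2.** On the line with edge $e$, write the payment of type $a$ as $\gamma+\pi_a/4$. DSIC consists of
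$$\pi_1-\pi_0\le2,\qquad\pi_*-\pi_0\le4+\sigma^0_e,\qquad\pi_*-\pi_1\le2+\sigma^1_e,$$
together with the bound $1$ on each of the three reversed differences. Hence
$$(\pi_0+\pi_1+\pi_*)/3\le\pi_0+2+m_e/3.$$
IR for type $0$ requires $\mathbb E\pi_0\le-2$. Averaging over lines bounds the revenue by (2). Averaging also over components bounds the revenue of a mixture by the average of (2), and hence by the best deterministic value of (2).

Conversely, $(\pi_0,\pi_1,\pi_*)=(-2,0,2+m_e)$ satisfies all six constraints and attains (2). It is coordinatewise at most the diagonal $(-2,0,3)$ of the table, so it is *ex post* IR. ∎

**Proof of Lemma 3(a).** Let $|S|<Q$, and take $c_t$ as in Definition 2. For an edge $e$ of direction $n$ with an end $t\in S$, set $f_e=\psi_{t,n}c_{t,n}$, which is well defined. Set $f_e=1$ on all other edges. Then $x_t\psi_tC_t=(xf)_tC_t$ for $t\in S$, and $xf$ is uniform. So $(\Lambda(t))_{t\in S}$ has the same law in both environments.

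A *test* specifies, for every $t$, an event $B_t$ determined by $\Lambda(t)$. It reveals whether $X=\sum_t\mathbf 1_{B_t}$ is zero. We claim that $\Pr(X=0)$ differs between the environments by at most $2^{-Q/9}$.

The moments $\mathbb E\binom Xj$ agree for $j<Q$, and in particular so does $\mu=\mathbb EX$. By the Bonferroni inequalities, the difference is at most the larger of the two values of $\mathbb E\binom XQ$.

Split $X=X_1+X_2$ according to a bipartition of $G$. Label sets on the same side depend on disjoint sets of edges, so each $X_i$ is a sum of independent indicators. In either environment,
$$\mathbb E\binom XQ\le2^{-Q}\,\mathbb E3^X\le2^{-Q}\big(\mathbb E9^{X_1}\,\mathbb E9^{X_2}\big)^{1/2}\le2^{-Q}\exp(4\mu).$$
Using the side with the larger mean also gives $\Pr(X=0)\le\exp(-\mu/2)$. The difference is at most the smaller of these two bounds, and hence at most
$$\big(2^{-Q}\exp(4\mu)\big)^{1/9}\big(\exp(-\mu/2)\big)^{8/9}=2^{-Q/9}.$$

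Now consider a deterministic algorithm making $m$ adaptive tests. The indicator of each outcome sequence is a product of factors $\mathbf 1[X=0]$ and $1-\mathbf 1[X=0]$. A product of factors of the first kind is again of that kind, by taking the union of the events at each $t$. Expanding, acceptance is a signed sum of at most $3^m$ such indicators. The acceptance probabilities therefore differ by at most $3^m2^{-Q/9}$. Averaging extends this to randomized algorithms.

An evaluation identifies one of at most $2^N$ cosets, so $N$ tests simulate it. There are at most $6^N$ potential decisions, and asking whether $\mathcal D$ meets a given set of them is a test. So binary search simulates an optimization query with $3N$ tests. Thus $m\le0.03Q$, and $3^{0.03Q}2^{-Q/9}\le2^{-Q/16}$. ∎

**Proof of Lemma 3(b).** Given an estimator, accept when its output is positive. The acceptance probabilities differ by more than $0.3>2^{-Q/16}$, so (a) gives $q>Q/(100N)$.

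Given a designer, run its program at both ends of $O(\varepsilon^{-2})$ uniformly random edges of $G$. For a mixture, draw a fresh component for each edge. Check each returned decision with one evaluation, and replace an invalid one by the lexicographically first efficient decision. By Hoeffding's inequality, this estimates (2), averaged over components, within $\varepsilon N/2$ with probability $0.99$. Accept if the estimate exceeds $-\varepsilon N/2$.

Under $\mathcal E_1$, a successful design has positive revenue when $R_{\rm det}>\varepsilon N$. The estimated quantity bounds this revenue from above, so we accept with probability at least $0.65$. Under $\mathcal E_\psi$, every labeling in the class has $R(\sigma)<-\varepsilon N$ with probability $0.99$, so we accept with probability at most $0.02$. The procedure uses $O((q+1)\varepsilon^{-2})$ evaluations, and (a) gives the claim. ∎

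We need two more lemmas. Call a subgroup of $\{\pm1\}^m$ *$k$-free* if every assignment to at most $k$ coordinates extends to a member. Projections onto subsets of coordinates inherit this property. The first lemma is the usual Gilbert–Varshamov construction.

**Lemma 4.** *For $1\le k\le m$, there is a $k$-free subgroup $C\subseteq\{\pm1\}^m$ with $-\mathbf 1\in C$ and $|C|\le4(\mathrm em/k)^k$.*

*Proof.* Let $b$ be the least integer with $2^b>(\mathrm em/k)^k$. Since $\sum_{i\le k}\binom mi\le(\mathrm em/k)^k$, we can choose $g_1,\dots,g_m\in\mathbb F_2^b$ so that none is a sum of fewer than $k$ earlier ones. Any $k$ of them are then linearly independent. Take $C=\{\pm((-1)^{y\cdot g_i})_i:y\in\mathbb F_2^b\}$. ∎

**Lemma 5.** *Let $c_0=10^{-6}$. For every sufficiently large integer $\Delta$, every $N\ge\Delta$, and $k=\lfloor\Delta/2000\rfloor$, there is $H\subseteq G$ such that:*

1. *the maximum degree is at most $\Delta$, and $|H|\ge3^N\Delta/4$;*
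2. *every nonempty set $S$ of at most $2^{c_0N}$ profiles contains a profile with at most $k$ $H$-neighbors in $S$.*

*Proof.* Keep each edge independently with probability $\Delta/N$. Call a vertex *bad* if its degree exceeds $\Delta$, or if it lies in a connected subgraph of kept edges with at most $2^{c_0N}$ vertices and minimum degree above $k$.

A uniformly random vertex has degree distributed as $\mathrm{Bin}(N,2\Delta/(3N))$. By Chebyshev's inequality, the first event has probability at most $6/\Delta$.

For the second event, such a subgraph on $s$ vertices contains a spanning tree and at least $j=\lceil ks/3\rceil$ further edges. Encoding trees by depth-first traversal shows that at most $(4N)^{s-1}$ trees on $s$ vertices contain a given vertex. Each is kept with probability $(\Delta/N)^{s-1}$. Any $s$ vertices of a hypercube span at most $\frac12s\log_2s$ edges [21], which here is at most $c_0sN/2$. So the probability of keeping $j$ further edges is at most
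$$\Big(\frac{\mathrm e\,c_0s\Delta}{2j}\Big)^j\le\Big(\frac{3\mathrm e\,c_0\Delta}{2k}\Big)^j\le\mathrm e^{-3j}\le\mathrm e^{-ks}.$$

A random vertex is therefore bad with probability at most $\beta=6/\Delta+\sum_{s\ge1}(4\Delta\mathrm e^{-k})^s$, which tends to $0$ as $\Delta$ grows.

Delete all edges at bad vertices. This ensures the degree bound and property 2. The degree of a random vertex has second moment at most $\Delta^2$. By Cauchy–Schwarz, at least $3^N\Delta(1/3-\sqrt\beta)\ge3^N\Delta/4$ edges remain in expectation. ∎

**Proof of Theorem 2.** Let $\Delta=\lfloor200\varepsilon N\rfloor\le N$, which is large when $c_1$ is. Take $H$ and $k$ from Lemma 5, and $C$ from Lemma 4 with $m=\Delta$. Then
$$\ln|C|\le\ln4+\frac{\Delta}{2000}\ln(2000\,\mathrm e)\le\frac{\Delta}{200}.$$
Let $C_t$ be a projection of $C$ onto $|A(t)|$ coordinates. Each profile then has at most $\exp(\varepsilon N)$ efficient decisions.

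Every twist is removable on every $S$ with $|S|\le2^{c_0N}$, by induction on $|S|$. Indeed, take $t\in S$ with at most $k$ neighbors in $S$, and remove the twist on $S\setminus\{t\}$. This prescribes at most $k$ coordinates of $c_t$, and $C_t$ is $k$-free.

Put $\bar\Delta=|H|/3^{N-1}\in[3\Delta/4,N]$ and $\gamma=\bar\Delta/(96N)$. Since $m_e=0$ outside $H$, equation (2) becomes
$$R(\sigma)=\frac{\bar\Delta}{96}+\frac{\bar\Delta}{12}\cdot\frac1{|H|}\sum_{e\in H}m_e.$$
Under $\mathcal E_1$, the labeling $\sigma(t)=x_t$ has $m_e=x_e$. With probability $1-o(1)$, it gives $R_{\rm det}\ge(1-o(1))\Delta/128>\varepsilon N$.

Now draw $\psi$ uniformly. For fixed $(c_t)_t$, the labeling $x_t\psi_tc_t$ has independent uniform signs at all edge ends. So the $m_e$ are independent signs with mean $-1/2$. By Hoeffding's inequality, their average exceeds $-1/4$ with probability at most
$$\exp(-|H|/32)\le\exp(-3^N\Delta/128).$$
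There are at most $\exp(3^N\Delta/200)$ choices of $(c_t)_t$. A union bound and Lemma 2 give, with probability $1-o(1)$,
$$R_{\rm mix}=R_{\rm det}\le-\bar\Delta/96\le-\Delta/128<-\varepsilon N.$$
By averaging, the same holds for some fixed $\psi$. Lemma 3(b) with $Q=\lfloor2^{c_0N}\rfloor$ completes the proof. ∎

### A.3 Proof of the theorem in Section 7

**Proof of Theorem 3(a).** Let $\xi=\varepsilon/4$.

*A penalized problem.* Let $\phi(t)$ range over $\operatorname{conv}\mathcal D^\star(t)$, and let $z_n(s)$ range over all $z\in[-2,2]^K$ with $p_n\cdot z=0$. For $a\ne b$, define the violation
$$\nu_{n,s}(a,b)=z_{n,a}(s)-z_{n,b}(s)-\alpha^\phi_{n,s}(a,b).$$
For distributions $\lambda_n$ and vectors $y_n(s)\ge0$ with $\|y_n(s)\|_2\le\sqrt K$, put
$$\Phi=\frac1N\sum_n\Big(\lambda_n\cdot(\theta_n-\mathbb Ez_n)+\mathbb E_s[y_n(s)\cdot\nu_{n,s}]\Big).$$
Writing $\nu^+$ for the positive part, its maximum over $(\lambda,y)$ is
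$$F(\phi,z)=\frac1N\sum_n\Big(\max_a\{\theta_n(a)-\mathbb Ez_{n,a}\}+\sqrt K\,\mathbb E_s\|\nu^+_{n,s}\|_2\Big).$$
Lemma 1 gives $\min F\le(\mathbb Ew^\star-R_{\rm lot})/N$.

*Restoring exact DSIC.* Fix a line and drop its indices. The arc lengths $\alpha(a,b)$ have no negative cycle, because $Z^\phi$ is nonempty. Let $\operatorname{dist}$ denote shortest-path distance, and set
$$z'_a=\min_b\{\operatorname{dist}(a,b)+z_b\},\qquad\tilde z=z'-(p\cdot z')\mathbf 1.$$
The triangle inequality gives $\tilde z\in Z^\phi$. Since $z'\le z$, we have $p\cdot z'\le0$ and hence $\tilde z\ge z'$. Moreover, $z_a-z'_a$ is the sum of $\nu$ along a simple path, so it is at most $\sqrt K\|\nu^+\|_2$. Therefore
$$\frac1N\sum_n\max_a\{\theta_n(a)-\mathbb E\tilde z_{n,a}\}\le F(\phi,z).\tag{5}$$

*Minimizing $F$.* For $\omega=(\phi,z,\lambda,y)$, use the Euclidean norm
$$\|\omega\|^2=\frac1N\sum_n\Big(\|\lambda_n\|_2^2+\mathbb E_s\Big[\sum_{a,b}\phi_{n,b}(a,s)^2+\|z_n(s)\|_2^2+\|y_n(s)\|_2^2\Big]\Big).$$
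The domain has squared diameter at most $2+4K^2+18K\le D^2$, where $D=4K$. Each violation is a signed sum of four coordinates, so Cauchy–Schwarz bounds the norm of the linear map $(\phi,z)\mapsto(-\mathbb Ez,\nu)$ by $L=3\sqrt K$. Hence the field $V=(\nabla_{\phi,z}\Phi,-\nabla_{\lambda,y}\Phi)$, with gradients taken in this inner product, is $L$-Lipschitz.

Let $\Pi$ be the projection onto the domain, and let $\hat V$ approximate $V$ within $\zeta=\xi/(6D)$. Run $T=\lceil LD^2/\xi\rceil$ steps of
$$\omega_i'=\Pi\big(\omega_i-\hat V(\omega_i)/L\big),\qquad\omega_{i+1}=\Pi\big(\omega_i-\hat V(\omega_i')/L\big).$$
Adding the optimality inequalities of the two projections gives, for every $\omega$ in the domain,
$$\begin{aligned}\langle\hat V(\omega_i'),\omega_i'-\omega\rangle\le{}&\tfrac L2\big(\|\omega_i-\omega\|^2-\|\omega_{i+1}-\omega\|^2\big)\\&+\langle\hat V(\omega_i')-\hat V(\omega_i),\omega_i'-\omega_{i+1}\rangle-\tfrac L2\big(\|\omega_i'-\omega_i\|^2+\|\omega_i'-\omega_{i+1}\|^2\big).\end{aligned}$$
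By the Lipschitz bound, the second line is at most $2\zeta D$. Thus
$$\frac1T\sum_i\langle V(\omega_i'),\omega_i'-\omega\rangle\le\frac{LD^2}{2T}+3\zeta D\le\xi.$$
Let bars denote averages of the $\omega_i'$. Since $\Phi$ is affine in $(\phi,z)$ and in $(\lambda,y)$, the left side equals $\Phi(\bar\phi,\bar z,\lambda,y)-\Phi(\phi,z,\bar\lambda,\bar y)$. Hence $F(\bar\phi,\bar z)\le\min F+\xi$.

*Counting evaluations.* Start from the lexicographically first efficient decisions, $z=y=0$, and uniform $\lambda_n$. Store only the iterates of $\lambda$.

The projection acts separately on each block $\phi(t)$, $z_n(s)$, $y_n(s)$, and $\lambda_n$. The component of $V$ at $\phi(t)$ involves only $y$ on the lines through $t$. The components at $z_n(s)$ and $y_n(s)$ involve only $\lambda_n$ and blocks on that line. By induction, after $j$ projections each such block is determined by the stored numbers and the sets $\mathcal D^\star$ within Hamming distance $j$ of its profile or line. It can therefore be computed with at most $K(NK)^{2T}$ evaluations.

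The only components of $V$ that we approximate are those involving the means $\mathbb Ez_{n,a}$, and accuracy $\zeta/\sqrt K$ for each suffices. By Hoeffding's inequality, $O(K^3\varepsilon^{-2}\log(NKT/\delta))$ fresh sampled lines per player and projection achieve this throughout, with probability at least $1-\delta/3$.

Finally, repair $\bar z$ to $\tilde z$. By sampling, compute estimates $\hat r_n$ of the maxima in (5), all within $\xi$ with probability at least $1-\delta/3$. Use $\bar\phi$ with utilities $\tilde z_{n,a}(s)+\hat r_n+\xi$. This mechanism is DE, DSIC, and $\theta$-IR, and its revenue satisfies (4). Estimating $\mathbb Ew^\star$ within $\xi N$, with failure probability $\delta/3$, gives the estimator. Since $T=O(K^{5/2}/\varepsilon)$, the total cost is as claimed. ∎

**Proof of Theorem 3(b).** Set
$$H=G,\qquad h=\lfloor1/(50\varepsilon)\rfloor,\qquad k=\lceil N^{2/5}\rceil,\qquad\gamma=1/(48h).$$
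Then $20\le h\le N^{1/4}$. Take $C$ from Lemma 4 with $m=N$, so that $\ln|C|=O(N^{2/5}\log N)$.

The *level* $\ell(t)$ is the number of players of type $1$. If $\ell(t)=2hj$ for an integer $j$, call $t$ *pinned*, and set $C_t=\{\mathbf 1\}$ and $\psi_t=(-1)^j\mathbf 1$. Otherwise, let $C_t$ be the projection of $C$ onto $A(t)$, and set $\psi_t=\mathbf 1$.

*The twist is removable on sets of size less than $Q=\binom kh$.* As in the proof of Theorem 2, an unpinned profile with at most $k$ neighbors in $S$ can be deleted and handled afterwards. So assume that every unpinned profile of $S$ has more than $k$ neighbors in $S$.

Suppose that some $t\in S$ has $\ell(t)\equiv h\pmod{2h}$. Let $s_i$ count the profiles of $S$ at distance $i$ from $t$ in $G$. For $i<h$, these profiles are unpinned. In a hypercube, a vertex at distance $i$ has exactly $i$ neighbors at distance $i-1$, and its other neighbors are at distance $i+1$. Counting edges gives $(i+1)s_{i+1}\ge(k-i)s_i$. Hence $s_h\ge\binom kh$, a contradiction.

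So no such $t$ exists. The integer $j(t)$ nearest to $\ell(t)/(2h)$ is therefore well defined on $S$ and constant along its edges. Taking $c_t=(-1)^{j(t)}\mathbf 1$ at unpinned profiles, and $c_t=\mathbf 1$ at pinned ones, removes the twist.

*The untwisted environment has a surplus.* The labeling $\sigma(t)=x_t$ has $m_e=x_e$. By (2), with probability $1-o(1)$,
$$R_{\rm det}\ge(1-o(1))\frac N{48h}>\varepsilon N.$$

*The twisted environment has a deficit.* For an edge joining levels $\ell$ and $\ell+1$, let $\eta_e=(-1)^{\lfloor\ell/(2h)\rfloor}$. Every lottery labeling satisfies
$$2m_e\le\sigma_e^0+\sigma_e^1-\eta_ex_e(\sigma_e^0-\sigma_e^1).$$
Sum over edges and group the terms by profile. The contribution of $t$ is linear in $\sigma(t)$, so it is maximized at some label $x_t\psi_tc$ with $c\in C_t$. Put $\chi(0)=1$, $\chi(1)=-1$, and $\chi(*)=0$. At that label, the contribution is
$$\sum_{n\in A(t)}\psi_{t,n}c_n\big(x_{t,n}-\eta_{e(t,n)}\chi(t_n)\big),\tag{6}$$
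where $e(t,n)$ is the edge at $t$ with direction $n$. Define
$$X_t=\max_{c\in C}\sum_{n\in A(t)}c_nx_{t,n},\qquad Y_t=\max_{c\in C}\sum_nc_n\chi(t_n).$$
Both are nonnegative because $C=-C$.

At an unpinned profile, all incident edges have the same $\eta_e$, so (6) is at most $X_t+Y_t$. At a pinned profile of level $2hj$, we have $\eta_{e(t,n)}\chi(t_n)=(-1)^j=\psi_{t,n}$ for all $n\in A(t)$, so (6) is at most $X_t-|A(t)|$. Hence, simultaneously for all lottery labelings,
$$\frac2{|G|}\sum_em_e\le\frac1{|G|}\sum_t(X_t+Y_t)-\frac1{|G|}\sum_{t\text{ pinned}}|A(t)|.\tag{7}$$

For uniform $t$ and $x$, each of $X_t$ and $Y_t$ is a maximum of $|C|$ sums of at most $N$ independent centered variables in $[-1,1]$. Its expectation is therefore at most $\sqrt{2N\ln|C|}$. So the first term on the right of (7) has expectation $O(N^{-3/10}\sqrt{\log N})=o(1/h)$. By Markov's inequality, it is $o(1/h)$ with probability $1-o(1)$.

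The second term is the fraction of edges with a pinned end. This is the probability that $\mathrm{Bin}(N-1,1/3)$ is congruent to $0$ or $-1$ modulo $2h$. Every $2h$-th root of unity $\zeta\neq1$ satisfies $|(2+\zeta)/3|^2\le1-8/(9h^2)$. By Fourier inversion, the probability is within $\exp(-\Omega(\sqrt N))$ of $1/h$.

Substituting (7) into (2), with probability $1-o(1)$,
$$R_{\rm lot}\le\frac N{48h}-(1-o(1))\frac N{24h}<-\frac N{50h}\le-\varepsilon N.$$

*The cost.* We have $Q\ge(k/h)^h\ge N^{3h/20}$ and $\varepsilon^2\ge N^{-1/2}$. For large $N$, Lemma 3(b) gives
$$q\ge N^{3h/20-2}\ge N^{h/20}\ge N^{1/(2000\varepsilon)}.\qquad∎$$
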